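# The effects of error magnitude and error moments on minimax deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for density deconvolution from a contaminated sample of size $n$ and a noise sample of size $m$ usually require a lower bound on the error characteristic function. We replace this requirement by upper bounds $\sigma a_j$ on the $L_j$ norms of the centred error, where $0<\sigma\le1$ and $1=a_1=a_2\le a_3\le\dots\le\infty$. For bounded densities of $L_2$ smoothness $s>0$, we determine the minimax mean integrated squared error up to constants free of $n$, $m$, $\sigma$ and $(a_j)$. One estimator without tuning parameters attains it. The result gives necessary and sufficient conditions on $\sigma$ and $m$ for the error-free rate. It also shows that, for fixed $\sigma$, uniformly consistent estimation is possible exactly when $\sum_j 1/a_j=\infty$. For ordinary smooth and supersmooth errors, the same estimator improves the dependence on $m$ in the upper bounds of Wang and Ye (2012).

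**Keywords:** deconvolution; unknown error; error magnitude; minimax rate; Carleman's condition

## 1. Introduction

Deconvolution is the problem of recovering a density from measurements corrupted by additive noise. One observes

$$W_j=X_j+U_j,\qquad 1\le j\le n, \tag{1}$$

where the $X_j$ have density $f_X$, the errors $U_j$ are distributed as $U$, and all variables are independent. When the law of $U$ is unknown, a second experiment supplies independent copies $U_1',\dots,U_m'$ of $U$. We write $\varphi_X,\varphi_U,\varphi_W$ for the characteristic functions, $\hat\varphi_W$ and $\hat\varphi_U$ for the empirical characteristic functions of the two samples, and $N=\min\{n,m\}$.

The classical theory treats a known error law whose characteristic function has no zeros and decays at a specified speed (Carroll and Hall 1988; Stefanski and Carroll 1990; Fan 1991). Zeros are allowed by Devroye (1989), who proves consistency, and by Hall and Meister (2007) and Belomestny and Goldenshluger (2021), who obtain rates for known errors with structured zero sets. Fan (1992) and Delaigle (2008) let the error scale tend to zero. Durot and Mukherjee (2024) study small supersmooth errors under Wasserstein loss.

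For the model with a noise sample, Neumann (1997) and Johannes (2009) derive minimax rates. Data-driven procedures are due to Comte and Lacour (2011), Johannes and Schwarz (2013) and Kappus and Mabon (2014). The explicit rates in these papers again depend on lower bounds for $|\varphi_U|$. Gassiat, Le Corff and Lehéricy (2022) avoid such bounds, but need a multivariate signal with dependent components.

Wang and Ye (2012) combine the noise sample with a small error scale. They take $U=\sigma Z$ with $\operatorname{Var}Z=1$ and $\varphi_Z$ nowhere zero. For a density of smoothness $s$ and an ordinary smooth error of order $\beta$, their Theorem 2.1 bounds the mean integrated squared error (MISE) by a multiple of

$$N^{-\frac{2s}{2s+1}}+(\sigma^{2\beta}/N)^{\frac{2s}{2s+2\beta+1}}. \tag{2}$$

For a supersmooth error, their Theorem 2.2 gives $N^{-2s/(2s+1)}$ if $\sigma=O(N^{-1/(2s+1)})$. If $\sigma\to0$ and $N\sigma^{2s+1}\to\infty$, it gives

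$$\sigma^{2s}\{\log(N\sigma^{2s+1})\}^{-2s/\beta}. \tag{3}$$

These are upper bounds, and the bandwidths depend on $s$, $\beta$ and $\sigma$.

In this paper we ask what the magnitude of the error implies by itself. We bound only its central moments, so $\varphi_U$ may have zeros of any order and $U$ need not have a density. For $0<\sigma\le1$ we find the minimax MISE, up to constants, at every $n$ and $m$. To our knowledge, no earlier result gives this rate. The link between moments and $\varphi_U$ comes from the theory of quasianalytic functions (Bang 1953; Nazarov, Sodin and Volberg 2004).

Section 2 defines the estimator and states the theorems. Section 3 gives a risk bound for its selection rule, Section 4 works out examples, and Section 5 contains the proofs.

## 2. The estimator and its risk properties

Let $I_0=[-1,1]$ and $I_j=\{t:2^{j-1}<|t|\le2^j\}$ for $j\ge1$. Divide the set

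$$D=\{t:|t|\le n,\ |\hat\varphi_U(t)|>(4N)^{-1/2}\}$$

into the cells

$$A_{jl}=\{t\in D\cap I_j:\ 2^{-l-1}<|\hat\varphi_U(t)|\le2^{-l}\},\qquad j,l\ge0.$$

Write $|A|$ for the Lebesgue measure of a set $A$, and put $\tau_{jl}^2=\{34|A_{jl}|+(l+1)^2\}/n$. A cell is *retained* if $\int_{A_{jl}}|\hat\varphi_W|^2>9\tau_{jl}^2$. With $\hat D$ the union of the retained cells, the estimator is

$$\hat f(x)=\frac1{2\pi}\int_{\hat D}e^{-itx}\,\frac{\hat\varphi_W(t)}{\hat\varphi_U(t)}\,dt. \tag{4}$$

It depends on the data alone. Truncating $\hat\varphi_U$ follows Neumann (1997), and the selection rule is a form of block thresholding (Hall, Kerkyacharian and Picard 1998; Cavalier and Tsybakov 2002).

We use the smoothness class of Wang and Ye (2012). Fix an integer $\nu\ge0$, $\alpha\in[0,1)$ and $B>0$, with $s=\nu+\alpha>0$. Let $\mathcal F$ consist of the densities $f\le B$ such that

$$\|f^{(\nu)}(\cdot+y)-f^{(\nu)}\|_2\le B|y|^\alpha\qquad\text{for all }y\ne0.$$

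For $0<\sigma\le1$ and a sequence $1=a_1=a_2\le a_3\le\dots\le\infty$, let $\mathcal U(\sigma,a)$ be the set of error laws satisfying

$$(\mathbb E|U-\mathbb EU|^j)^{1/j}\le\sigma a_j\qquad\text{for all }j\ge1.$$

If $a_j=\infty$ for $j\ge3$, this says only that $\operatorname{Var}U\le\sigma^2$. The mean of $U$ is unknown. The minimax risk is

$$\mathcal R=\inf_{\tilde f}\ \sup_{f_X\in\mathcal F,\ U\in\mathcal U(\sigma,a)}\mathbb E\|\tilde f-f_X\|_2^2 .$$

Define

$$\Lambda(k)=\sum_{j=1}^k\frac1{a_j},\qquad K=1+\lfloor\log N\rfloor,\qquad \kappa=\left\lceil\frac{K}{\log\{e\Lambda(K)/\sigma\}}\right\rceil ,$$

and

$$\Psi=n^{-\frac{2s}{2s+1}}+\frac{\sigma^2}{m}+\left(\frac{\sigma}{\Lambda(\kappa)}\right)^{2s}. \tag{5}$$

### Theorem 2.1

*There are constants $c,C>0$, depending only on $\nu,\alpha,B$, such that for all $n,m\ge1$, all $0<\sigma\le1$ and every sequence $a$ as above,*

$$c\,\Psi\le\mathcal R\le\sup_{f_X\in\mathcal F,\ U\in\mathcal U(\sigma,a)}\mathbb E\|\hat f-f_X\|_2^2\le C\,\Psi .$$

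*The lower bound remains valid if the errors are also required to have a density and a characteristic function without zeros.*

The first term of (5) is the error-free rate, and the second is the cost of the unknown error mean. In the third, $\Lambda(\kappa)/\sigma$ is the order of the highest frequency up to which deconvolution can be guaranteed. The integer $\kappa$ counts the moment bounds that the sample sizes allow one to exploit.

### Corollary 2.2

*Fix $\nu,\alpha,B$ and $a$.*

i. *Along sequences $m=m_n$ and $\sigma=\sigma_n\in(0,1]$, one has $\mathcal R=O(n^{-2s/(2s+1)})$ if and only if*
$$\sigma=O\big(n^{-\frac1{2s+1}}\big)\quad\text{and}\quad\sigma^2/m=O\big(n^{-\frac{2s}{2s+1}}\big).$$

ii. *For fixed $\sigma\in(0,1]$, one has $\mathcal R\to0$ as $N\to\infty$ if and only if $\sum_j1/a_j=\infty$.*

Part (i) strengthens the first parts of both theorems of Wang and Ye (2012). They reach the error-free rate in $n$ under a Fourier assumption, with $m$ at least of order $n$. Here a variance bound suffices. At the critical scale $\sigma=n^{-1/(2s+1)}$, it is necessary and sufficient that $m$ be at least of order $n^{(2s-2)/(2s+1)}$. In particular, a single noise observation is enough at this scale when $s\le1$. The condition in part (ii) is Carleman's condition from the moment problem.

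When a Fourier lower bound does hold, the estimator benefits from it automatically.

### Theorem 2.3

*Let $U=\sigma Z$ with $\operatorname{Var}Z\le1$ and $0<\sigma\le1$, and let $d,\beta,\gamma>0$. The following hold for all $n,m\ge1$, with $C$ depending only on $\nu,\alpha,B,d,\beta,\gamma$.*

i. *If $|\varphi_Z(t)|\ge d(1+|t|)^{-\beta}$ for all $t$, then*
$$\sup_{f_X\in\mathcal F}\mathbb E\|\hat f-f_X\|_2^2\le C\Big\{n^{-\frac{2s}{2s+1}}+(\sigma^{2\beta}/n)^{\frac{2s}{2s+2\beta+1}}+\frac{\sigma^2}m+\sigma^{2s}\rho_m\Big\},$$
*where $\rho_m=m^{-\min\{1,s/\beta\}}$ if $s\ne\beta$, and $\rho_m=m^{-1}\log(em)$ if $s=\beta$.*

ii. *If $|\varphi_Z(t)|\ge d\exp(-|t|^\beta/\gamma)$ for all $t$, then*
$$\sup_{f_X\in\mathcal F}\mathbb E\|\hat f-f_X\|_2^2\le C\Big\{n^{-\frac{2s}{2s+1}}+\frac{\sigma^2}m+\sigma^{2s}\big[\log\big(e+\min\{m,n\sigma^{2s+1}\}\big)\big]^{-2s/\beta}\Big\}.$$

Every error law covered by Wang and Ye (2012) satisfies one of these hypotheses for suitable $d$ and $\gamma$, and the bounds are never of larger order than theirs. In (i), the terms in $m$ are smaller than their counterparts in (2) by a power of $m$. In (ii), unlike in (3), $m$ is not multiplied by $\sigma^{2s+1}$. For $\sigma=1$ and $s\neq\beta$, part (i) is Neumann's rate. Theorem 2.3 gives upper bounds only; our optimality claim concerns Theorem 2.1.

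## 3. A risk bound for the data-driven selection rule

Both upper bounds follow from one inequality that is valid for any error law. Put

$$v(t)=\frac{1-|\varphi_U(t)|^2}{m|\varphi_U(t)|^2},\qquad\Delta=\int|\varphi_X|^2\min\{1,v\}\,dt,$$

with $v=\infty$ at the zeros of $\varphi_U$. Let

$$\lambda(T,\varepsilon)=\big|\{t:|t|\le T,\ |\varphi_U(t)|\le\varepsilon\}\big|.$$

### Proposition 3.1

*If $f_X\le B$, then for every error law, every $T>0$ and every $0<\varepsilon\le1$,*

$$\mathbb E\|\hat f-f_X\|_2^2\le C_B\left\{\int_{|t|>T}|\varphi_X|^2+\lambda(T,\varepsilon)+\frac{T+\log^4(e/\varepsilon)}{n\varepsilon^2}+\Delta+\frac{\log(en)}n\right\}, \tag{6}$$

*where $C_B$ depends only on $B$.*

The term $\Delta$ is of the type found by Neumann (1997). We keep the factor $1-|\varphi_U|^2$, which is small at low frequencies when the error is small. The parameters $T$ and $\varepsilon$ appear only in the analysis.

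## 4. Examples

Take $a_j=(j-1)^\theta$ for $j\ge2$, with $\theta\ge0$. Then $\Lambda(k)$ is of order $k^{1-\theta}$, $\log(ek)$ or $1$ according as $\theta<1$, $\theta=1$ or $\theta>1$. For $\theta<1$, the last term of (5) is of order

$$\sigma^{2s}\left\{1+\frac{\log(eN)}{\log\{e\log(eN)/\sigma\}}\right\}^{-2s(1-\theta)}.$$

For fixed $\sigma$ and $N\to\infty$, Theorem 2.1 gives the following rates.

| Errors | $\theta$ | Order of $\mathcal R$ |
|---|---|---|
| bounded | $0$ | $(\log N/\log\log N)^{-2s}$ |
| sub-Gaussian | $1/2$ | $(\log N/\log\log N)^{-s}$ |
| sub-exponential | $1$ | $(\log\log N)^{-2s}$ |
| heavier tails | $>1$ | $1$ |

The class with $\theta=1/2$ contains the normal law of variance $\sigma^2$, for which Theorem 2.3 gives $(\log N)^{-s}$. Normal errors are therefore not least favourable among sub-Gaussian errors. The extra factor comes from zeros of high multiplicity.

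If $\sigma=N^{-b}$ for a fixed $b>0$, then $\kappa$ stays bounded. The last term of (5) is then of order $\sigma^{2s}$ for every sequence $a$, so bounded errors are as difficult as errors with only a finite variance.

## 5. Proofs

We write $\lesssim$ for an inequality up to a constant with the dependence allowed in the statement being proved.

### Proof of Proposition 3.1

*Step 1: the noise sample.* Let $\zeta=\hat\varphi_U(t)-\varphi_U(t)$. Then $\mathbb E|\zeta|^2=(1-|\varphi_U|^2)/m\le1/m$. The centred summands have modulus at most 2, so expanding the fourth moment gives $\mathbb E|\zeta|^4\le7\mathbb E|\zeta|^2/m$. We claim that

$$\mathbb E\big[\,|\varphi_U/\hat\varphi_U-1|^2\,\mathbf 1_D(t)\big]\lesssim\min\{1,v(t)\}. \tag{7}$$

This is clear if $\varphi_U(t)=0$. Otherwise, on the event $|\hat\varphi_U|\ge|\varphi_U|/2$ the variable is at most $\min\{9,4|\zeta|^2/|\varphi_U|^2\}$, which contributes at most $\min\{9,4v\}$. On the complementary event, $|\zeta|>|\varphi_U|/2$ and the variable is at most $4m|\zeta|^2$. This contributes at most

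$$\min\{4,\,16m\,\mathbb E|\zeta|^4/|\varphi_U|^2\}\le\min\{4,112v\}.$$

Put $\tilde\varphi=\varphi_W/\hat\varphi_U$ on $D$. By (7), $\mathbb E\int_D|\tilde\varphi-\varphi_X|^2\lesssim\Delta$.

*Step 2: one cell.* Condition on the noise sample, fix a cell $A=A_{jl}$, and write

$$\tau=\tau_{jl},\qquad b=\|\varphi_W\|_{L_2(A)},\qquad S=\|\hat\varphi_W-\varphi_W\|_{L_2(A)}.$$

We claim that

$$\int_A\Big|\mathbf 1_{\hat D}\frac{\hat\varphi_W}{\hat\varphi_U}-\tilde\varphi\Big|^2\le4^{l+1}\big\{20\min(b^2,\tau^2)+2(S^2-\tau^2)_+\big\}. \tag{8}$$

The left side is at most $4^{l+1}S^2$ if the cell is retained, and at most $4^{l+1}b^2$ otherwise. There are three cases.

- If the cell is retained and $b\ge\tau$, use $S^2\le\tau^2+(S^2-\tau^2)_+$.
- If it is retained and $b<\tau$, then $S>2\tau$, so $S^2\le\frac43(S^2-\tau^2)$.
- If it is discarded, then $b\le3\tau+S$, so $b^2\le20\tau^2+2(S^2-\tau^2)_+$.

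This proves (8).

We now use the inequality of Bousquet (2002). Let $Y_i$ be i.i.d. centred elements of a separable real Hilbert space, with $\|Y_i\|\le b_0$ and $\mathbb E\langle Y_i,g\rangle^2\le v_0$ for all unit vectors $g$. Then $S=\|n^{-1}\sum_iY_i\|$ satisfies, with probability at least $1-e^{-x}$,

$$S\le\mathbb ES+\sqrt{2x(v_0+2b_0\mathbb ES)/n}+\frac{b_0x}{3n}\le2\mathbb ES+\sqrt{2xv_0/n}+\frac{4b_0x}{3n}.$$

Take $Y_i(t)=e^{itW_i}-\varphi_W(t)$ in $L_2(A)$. Then $b_0=2|A|^{1/2}$ and $\mathbb ES\le(|A|/n)^{1/2}$. Since $W$ has a density bounded by $B$, Plancherel's identity allows $v_0=2\pi B$. Hence $P\{S^2>F(x)\}\le e^{-x}$, where

$$F(x)=\frac{12|A|}n+\frac{38Bx}n+\frac{22|A|x^2}{n^2}.$$

For $x_l=\min\{\sqrt n,(l+1)^2/(38B)\}$ we have $F(x_l)\le\tau^2$. As $|A|\le2n$,

$$\mathbb E(S^2-\tau^2)_+\le\int_{x_l}^\infty F'(x)e^{-x}dx\lesssim n^{-1}e^{-x_l/2}.$$

Nonempty cells have $j\le1+\log_2n$ and $4^l<4n$. The last terms of (8) therefore have total expectation $\lesssim\log(en)/n$.

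*Step 3: summation.* Let $\Gamma=\{t\in D:|t|\le T,\ |\hat\varphi_U(t)|>\varepsilon/2\}$. A cell meeting $\Gamma$ has $2^l<2/\varepsilon$ and $2^j\le\max\{1,2T\}$. Over these cells,

$$\sum4^l\tau_{jl}^2\lesssim\frac{1+T+\log(e+T)\log^2(e/\varepsilon)}{n\varepsilon^2}\lesssim V:=\frac{T+\log^4(e/\varepsilon)}{n\varepsilon^2}.$$

For every other cell, use

$$4^lb^2\le\int_A|\tilde\varphi|^2\le2\int_A|\varphi_X|^2+2\int_A|\tilde\varphi-\varphi_X|^2.$$

These other cells and $D^c$ lie in $\Gamma^c$. Plancherel's identity and Steps 1 and 2 give

$$\mathbb E\|\hat f-f_X\|_2^2\lesssim\mathbb E\int_{\Gamma^c}|\varphi_X|^2+V+\Delta+\frac{\log(en)}n.$$

If $T>n$ or $\varepsilon<n^{-1/2}$, then $V\ge1$, and (6) follows from $\int|\varphi_X|^2\le2\pi B$.

Otherwise, consider $|t|\le T$ with $|\varphi_U(t)|>\varepsilon$. If $t\notin\Gamma$, then $|\hat\varphi_U(t)|\le\max\{\varepsilon/2,(4m)^{-1/2}\}$. When $|\varphi_U(t)|\ge\frac34m^{-1/2}$, this forces $|\zeta|\ge|\varphi_U(t)|/3$, which has probability at most $9v(t)$. When $|\varphi_U(t)|<\frac34m^{-1/2}$, we have $v(t)\ge7/9$. In both cases $P(t\notin\Gamma)\lesssim\min\{1,v(t)\}$. The remaining $t\in[-T,T]$ contribute at most $\lambda(T,\varepsilon)$, since $|\varphi_X|\le1$. ∎

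### Preliminary estimates

Let $f_X\in\mathcal F$. Plancherel's identity gives

$$\int|t|^{2\nu}|\varphi_X|^2\,2(1-\cos yt)\,dt\le2\pi B^2|y|^{2\alpha}.$$

Averaging over $y\in(0,2/T)$ yields $\int_{|t|>T}|t|^{2\nu}|\varphi_X|^2\le2\pi B^2(2/T)^{2\alpha}$. Hence, for all $T>0$,

$$\int_{|t|>T}|\varphi_X|^2\lesssim T^{-2s},\qquad\int_{|t|\le T}t^2|\varphi_X|^2\lesssim1+T^{2-2s}. \tag{9}$$

For $s\ne1$, the second bound follows from the first by dyadic summation. For $s=1$ we have $\nu=1$ and $\alpha=0$, and it follows by letting $T\to0$ in the preceding inequality.

If $\operatorname{Var}U\le\sigma^2$, then $|\varphi_U(t)|^2=\mathbb E\cos t(U_1-U_2)\ge1-\sigma^2t^2$. Thus $v(t)\le4\sigma^2t^2/(3m)$ for $|t|\le1/(2\sigma)$, and

$$\Delta\lesssim\frac{\sigma^2+\sigma^{2s}}m+\int_{|t|>1/(2\sigma)}|\varphi_X|^2\min\{1,v\}. \tag{10}$$

Take $T=\min\{n^{1/(2s+1)},1/(2\sigma)\}$ and $\varepsilon=1/2$ in (6). Then $\lambda(T,\varepsilon)=0$, and so

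$$\mathbb E\|\hat f-f_X\|_2^2\lesssim n^{-\frac{2s}{2s+1}}+\frac{\sigma^2}m+\sigma^{2s}. \tag{11}$$

Put $T_*=\Lambda(\kappa)/\sigma\ge1$ and $L=\log\{e\Lambda(K)/\sigma\}\ge1$. The ratio $\Lambda(k)/k$ is nonincreasing and $K/L\le\kappa\le K$. Hence $e^L\ge eT_*\ge e^L/L\ge e^{L/2}$. Since $\log N\le K\le1+\log N$, we obtain

$$\frac{\log N}{2\log(eT_*)}\le\kappa\le2+\frac{\log N}{\log(eT_*)}. \tag{12}$$

### Two lemmas

The first lemma is a variant of the Remez inequality of Nazarov, Sodin and Volberg (2004, Theorem B); see Rainer (2026) for recent extensions. The proof follows their scheme, which combines Lagrange interpolation with the inequality of Bang (1953). We give it in full because we need a constant independent of $a$.

**Lemma 5.1.** *Suppose $\mathbb E|Z|^j\le a_j^j$ for $j\le k$. For $0<\varepsilon<1$, the set*

$$E=\{t:|t|\le\Lambda(k)/30,\ |\varphi_Z(t)|\le\varepsilon\}$$

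*has measure at most $C_0\Lambda(k)\varepsilon^{1/k}$, where $C_0$ is absolute.*

*Proof.* We may assume that $Z$ is not almost surely zero. We may also assume $a_k<\infty$, since dropping the indices with $a_j=\infty$ leaves $\Lambda(k)$ unchanged and decreases $\varepsilon^{1/k}$.

The ratios $x_j=\mathbb E|Z|^{j-1}/\mathbb E|Z|^j$ are nonincreasing. Carleman's inequality $\sum_{j\le k}(x_1\cdots x_j)^{1/j}\le e\sum_{j\le k}x_j$ gives $\sum_{j\le k}x_j\ge\Lambda(k)/e$. Multiply all the $1/x_j$ by a common factor, at least 1, to obtain $r_1\le\dots\le r_k$ with $\sum_{j\le k}1/r_j=\Lambda(k)/e$. Put

$$M_0=1,\qquad M_j=r_1\cdots r_j,\qquad S_q=\sum_{j\le q}1/r_j,\qquad g=\operatorname{Re}\varphi_Z.$$

Then $g(0)=1$ and $|g^{(j)}|\le M_j$ for $j\le k$.

For $1\le q\le k$, call a point $t$ *$q$-flat* if $|g^{(j)}(t)|\le e^{j-q}M_j$ for $0\le j<q$. At such a point, Taylor's formula gives

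$$|g^{(j)}(t+y)|\le\sum_{i=0}^{q-j}e^{j+i-q}M_{j+i}\frac{|y|^i}{i!}\le e^{j-q}M_j\exp(er_q|y|).$$

So for $q\ge2$, every point within $1/(er_q)$ of a $q$-flat point is $(q-1)$-flat. Within $1/(er_1)$ of a $1$-flat point we have $|g|\le2/e<1$. Since $g(0)=1$,

$$\text{no point of }[-S_q/e,\,S_q/e]\text{ is $q$-flat.} \tag{13}$$

Let $J$ maximise $j^2/r_j$ over $1\le j\le k$, and put $q=\lceil J/2\rceil$. Then

$$\sum_{J<j\le k}\frac1{r_j}\le\frac{J^2}{r_J}\sum_{j>J}\frac1{j^2}\le\frac J{r_J}\le S_J .$$

Hence $S_k\le2S_J\le4S_q$. As $4e^2<30$, the set $E$ lies in the interval in (13). The choice of $J$ also gives

$$M_j\ge r_J^j\,(j!/J^j)^2\ge e^{-2J}r_J^j\qquad(j\le J). \tag{14}$$

Let $b=e^{-8}/4$ and $\ell=bJ/r_J\le bS_k$. Take a closed interval $I$ of length $\ell$ with $|E\cap I|=\eta\ell>0$. Choose $t_1<\dots<t_J$ in $E\cap I$ with gaps at least $\eta\ell/J$. Let $P$ be the polynomial of degree less than $J$ that interpolates $g$ at these points. For $j<q$, Lagrange's formula gives, on $I$,

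$$|P^{(j)}|\le\varepsilon J^j\ell^{J-1-j}\Big(\frac J{\eta\ell}\Big)^{J-1}\frac{2^{J-1}}{(J-1)!}\le\varepsilon\,r_J^j\Big(\frac{2e}{b\eta}\Big)^J.$$

By Rolle's theorem, $(g-P)^{(j)}$ has $J-j$ distinct zeros in $I$. Since $J-j>J/2$, the interpolation error formula gives, on $I$,

$$|(g-P)^{(j)}|\le\frac{M_J\ell^{J-j}}{(J-j)!}\le r_J^j(e\sqrt b)^J.$$

Combining these bounds with (14),

$$|g^{(j)}(t_1)|\le M_j\Big\{\varepsilon\Big(\frac{2e^3}{b\eta}\Big)^J+(2e)^{-J}\Big\}.$$

If $\eta\ge4e^4\varepsilon^{1/J}/b$, the right side is at most $e^{-J}M_j$. Then $t_1$ is $q$-flat, contradicting (13). Hence $\eta\le4e^4\varepsilon^{1/k}/b$. Finally, cover $[-\Lambda(k)/30,\Lambda(k)/30]$ by intervals of length $\ell$, of total length at most $\Lambda(k)/15+\ell\le\Lambda(k)$. ∎

The second lemma shows that the frequency range in Lemma 5.1 has the right order. The product of kernels in its proof is modelled on the classical construction in the Denjoy–Carleman theorem (Hörmander 1983, Section 1.3). We combine it with binomial weights to obtain an exact zero of high multiplicity.

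**Lemma 5.2.** *For every $k\ge1$ there exist an integer $M\ge k$, a number $\omega\in[\Lambda(k),720\pi\Lambda(k)]$ and a symmetric random variable $Z$ such that*

$$\mathbb E|Z|^j\le a_j^j\ \ (j\ge1),\qquad|Z|\le\frac{3\pi M}\omega,\qquad\mathbb E\,Z^le^{i\omega Z}=0\ \ (0\le l<M).$$

*Proof.* Put $b_i=\min\{a_i,k\}$, $R=b_k$ and $\Lambda'=\sum_{i\le k}1/b_i$. Then $\Lambda(k)\le\Lambda'\le2\Lambda(k)$ and $k\le R\Lambda'$. Let $q_i$ be the least odd integer with $q_i\ge R/b_i$, and let $M$ be the least odd integer with $M\ge\sum_{i\le k}q_i$. Then

$$k\le R\Lambda'\le M\le R\Lambda'+2k+1\le4R\Lambda'.$$

For odd $q$, the function $D_q(y)=\sin(q\arcsin y)/(qy)$ is an even polynomial of degree $q-1$. It satisfies $D_q(0)=1$ and $|D_q(y)|\le\min\{1,1/(q|y|)\}$ on $[-1,1]$. The nonnegative polynomial

$$Q=\Big(D_M\prod_{i\le k}D_{q_i}\Big)^2$$

has degree at most $4M$. Let $Y$ take the values $y_p=p/(3M)$, for integers $|p|\le3M$, with probabilities proportional to $\binom{6M}{3M+p}Q(y_p)$. A difference of order $6M$ annihilates polynomials of lower degree. Therefore $\mathbb E\,Y^le^{3\pi iMY}=0$ for $l<M$.

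The normalising constant is at least the term with $p=0$, namely $\binom{6M}{3M}$. So for $p\ne0$,

$$P(Y=y_p)\le Q(y_p)\le\frac9{p^2}\prod_{i\le k}\min\Big\{1,\frac{b_i}{R|y_p|}\Big\}.$$

For $j\le k$ this gives $\mathbb E|RY|^j\le3\pi^2b_1\cdots b_j\le30a_j^j$. For $j>k$ we have $|RY|\le R\le a_j$. Now take $Z=RY/30$ and $\omega=90\pi M/R$. ∎

### Proof of Theorem 2.1: upper bound

Put $w=2s+1$ and

$$k=\Big\lfloor\frac{\log N}{4w\log(eT_*)}\Big\rfloor .$$

By (12), $k\le\kappa\le2+4w(k+1)$. If $k=0$, then $T_*\le\kappa/\sigma\lesssim1/\sigma$, and (11) is the required bound.

Suppose $k\ge1$, so that $\kappa\le(8w+2)k$. Take

$$T=\frac{\Lambda(k)}{30\sigma},\qquad\varepsilon=(eT_*)^{-wk}.$$

Then $T_*\lesssim T\le T_*$, $\varepsilon^{-4}\le N$ and $\varepsilon\le\varepsilon^{1/k}\le T_*^{-w}$. Lemma 5.1, applied to $(U-\mathbb EU)/\sigma$, gives

$$\lambda(T,\varepsilon)\le C_0T_*\varepsilon^{1/k}\le C_0T_*^{-2s}.$$

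Moreover,

$$\frac{T+\log^4(e/\varepsilon)}{n\varepsilon^2}\lesssim\frac{T_*}{N\varepsilon^3}\le T_*\varepsilon\le T_*^{-2s},$$

and

$$\Delta\le\int_{|t|>T}|\varphi_X|^2+\lambda(T,\varepsilon)+\frac{2\pi B}{m\varepsilon^2}\lesssim T_*^{-2s}.$$

By (6) and (9), the risk is $\lesssim T_*^{-2s}+\log(en)/n\lesssim\Psi$. ∎

### Proof of Theorem 2.1: lower bound

We bound $\mathcal R$ below by each term of (5) in turn, using the lemmas of Le Cam and Assouad (Tsybakov 2009, Chapter 2). Le Cam's lemma gives $\mathcal R\ge\|f-f'\|_2^2/16$ whenever two admissible models, with densities $f$ and $f'$, have data distributions within total variation distance $1/2$.

Membership in $\mathcal F$ will follow from a simple observation. If, for some $b,T>0$,

$$\|g^{(\nu)}\|_2\le bT^{-\alpha}\quad\text{and}\quad\|g^{(\nu+1)}\|_2\le bT^{1-\alpha}, \tag{15}$$

then $\|g^{(\nu)}(\cdot+y)-g^{(\nu)}\|_2\le b\min\{2T^{-\alpha},|y|T^{1-\alpha}\}\le2b|y|^\alpha$.

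Let $h_0(x)=2(x-\sin x)/(\pi x^3)$. This density has characteristic function $(1-|t|)_+^2$, and it lies between two positive multiples of $(1+x^2)^{-1}$. Two integrations by parts in the inversion formula give $|h_0^{(l)}(x)|\le C(1+l)^2/(1+x^2)$. Hence, with an absolute constant,

$$|h_0^{(l)}(x+y)|\le C(1+l)^2(1+y^2)\,h_0(x). \tag{16}$$

By (15), we can fix $\delta_0\le1$ so that $f_*(x)=\delta_0h_0(\delta_0x)$ satisfies both constraints of $\mathcal F$ with $B/2$ in place of $B$.

*(a) The term $n^{-2s/(2s+1)}$.* Take $U=0$ and $q=\lceil n^{1/(2s+1)}\rceil$. Fix a smooth nonzero function $\psi$ supported in $(0,1)$ with $\int\psi=0$. Set

$$f_z(x)=f_*(x)+c_0q^{-s}\sum_{i=0}^{q-1}z_i\psi(qx-i),\qquad z\in\{0,1\}^q.$$

For small $c_0$, these densities lie in $\mathcal F$, by (15) with $T=q$. If $z$ and $z'$ differ in one coordinate, then $\|f_z-f_{z'}\|_2^2=c_0^2q^{-2s-1}\|\psi\|_2^2$, and the $\chi^2$ divergence is $\lesssim c_0^2/n$. For small $c_0$, the two data distributions are then within total variation distance $1/3$. Assouad's lemma gives $\mathcal R\gtrsim q^{-2s}$.

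*(b) The term $\sigma^2/m$.* Let $g(x)=(2/\sigma)\cos^2(\pi x/\sigma)$ on $[-\sigma/2,\sigma/2]$, and let $\xi=\sigma/(10\sqrt m)$. Compare signal density $f_*(\cdot-\xi)$ and error density $g$ with signal density $f_*$ and error density $g(\cdot-\xi)$. The laws of $W$ coincide. Since $\|(\sqrt g)'\|_2=\pi/\sigma$, the two noise samples are within Hellinger distance $\sqrt m\,\xi\pi/\sigma<1/3$, and hence within that total variation distance. Plancherel's identity gives $\|f_*(\cdot-\xi)-f_*\|_2\gtrsim\xi$. Thus $\mathcal R\gtrsim\sigma^2/m$.

*(c) The term $T_*^{-2s}$.* Apply Lemma 5.2 with $k=2\kappa$. Let $G$ be the law of $\sigma Z$ and let $T=\omega/\sigma$, so that $T_*\le T\le1440\pi T_*$. For a small constant $c_1\le1/(3\pi)$, put

$$\delta=c_1T^{-2s},\qquad h(x)=\delta h_0(\delta x),\qquad u(x)=h(x)\cos Tx.$$

The Fourier transform of $h$ is supported in $[-\delta,\delta]$, and that of $u$ in $\pm[T-\delta,T+\delta]$. These sets are disjoint. Also $\int u=0$ and $\|u\|_2^2=\|h\|_2^2/2=\delta\|h_0\|_2^2/2$.

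We have

$$(u*G)(x)=\operatorname{Re}\,e^{iTx}\,\mathbb E\big[h(x-\sigma Z)e^{-i\omega Z}\big].$$

Expand $h(x-\sigma Z)$ about $x$. By Lemma 5.2, the terms of degree less than $M$ contribute nothing. Since $\delta|\sigma Z|\le3\pi M\delta/T\le M$, the remainder is controlled by (16):

$$|u*G|\le\frac{(3\pi M\delta/T)^M}{M!}\,C(1+M)^4\,h\le\Big(\frac{C_1\delta}T\Big)^Mh,$$

where $C_1$ is absolute. Take $c_1\le1/(4eC_1)$. Then $M\ge2\kappa$ and (12) give

$$|u*G|\le(4eT_*)^{-2\kappa}\,h\le\frac h{16N}. \tag{17}$$

Suppose first that $N=n$. Use the densities $f_\pm=h\pm u$ with the common error law $G$. By (17), the data distributions are within total variation distance $1/16$. Also $\|f_+-f_-\|_2^2=2\|h\|_2^2\gtrsim T_*^{-2s}$.

Suppose now that $N=m$. As in Neumann (1997), we construct two models with the same law of $W$. Let $p=1/(4m)$, and let $G_1$ be the mixture of $G$, with weight $1-p$, and the point mass at zero, with weight $p$. Then $G_1\in\mathcal U(\sigma,a)$. Since $P(|\sigma Z|\le2)\ge3/4$ and $\delta\le1$, there is an absolute $c_2\in(0,1]$ with $h*G\ge c_2h$. Define

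$$H=h+c_2mu,\qquad f_1=H*G,\qquad f_0=H*G_1=(1-p)f_1+ph+\frac{c_2}4u.$$

By (17), $f_1\ge\frac{15}{16}c_2h$, and hence $f_0\ge(\frac34\cdot\frac{15}{16}-\frac14)c_2h>0$. Both functions integrate to one, so they are densities. They satisfy

$$f_0*G=H*G_1*G=f_1*G_1.$$

The models $(f_0,G)$ and $(f_1,G_1)$ thus differ only through the noise sample, and their total variation distance is at most $mp=1/4$. Moreover,

$$f_0-f_1=p(h-h*G)+\frac{c_2}4(u-u*G).$$

The two summands have disjoint Fourier supports. By (17),

$$\|f_0-f_1\|_2\ge\frac{c_2}4\Big(\frac1{\sqrt2}-\frac1{16}\Big)\|h\|_2\gtrsim T_*^{-s}.$$

Each of $f_\pm,f_0,f_1$ has Fourier support in $[-2T,2T]$ and is bounded by $3\|h\|_\infty\lesssim c_1$. Each has $L_2$ norm at most $3\|h\|_2\lesssim c_1^{1/2}T^{-s}$. By (15), all four lie in $\mathcal F$ when $c_1$ is small. Le Cam's lemma gives $\mathcal R\gtrsim T_*^{-2s}$ in both cases.

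*(d) Error densities without Fourier zeros.* Carry out (a)–(c) with $\sigma/4$ in place of $\sigma$. This does not increase $\kappa$, so it reduces $\Psi$ by at most a constant factor. Each error law used is symmetric about its mean $\mu$, and all the total variation bounds were at most $1/3$.

Add an independent uniform variable on $[-\sigma/4,\sigma/4]$ to every error in both samples. This cannot increase total variation distances. Then mix each resulting law, with weight $\vartheta>0$, with the law of $\mu+\sigma V/4$, where $V$ has density $2(1-x)$ on $[0,1]$.

The new errors have densities and satisfy $(\mathbb E|U-\mu|^j)^{1/j}\le\sigma a_j/2$, so they belong to $\mathcal U(\sigma,a)$. With $y=\sigma t/4$,

$$\operatorname{Im}\{e^{-it\mu}\varphi_U(t)\}=\frac{2\vartheta(y-\sin y)}{y^2}\ne0\qquad(t\ne0).$$

The total variation distances increase by at most $2(n+m)\vartheta$, so they remain below $1/2$ for small $\vartheta$. All three lower bounds persist. ∎

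### Proof of Corollary 2.2

i. Sufficiency follows from $\Lambda(\kappa)\ge1$. Conversely, the error-free rate forces $\sigma^2/m\lesssim n^{-2s/(2s+1)}$ and $T_*\gtrsim n^{1/(2s+1)}$. By (12), $\kappa$ is then bounded, so $1/\sigma\ge T_*/\kappa\gtrsim n^{1/(2s+1)}$.

ii. We have $\kappa\ge K/\log(eK/\sigma)\to\infty$. Hence $\Lambda(\kappa)\to\sum_j1/a_j$, while the first two terms of (5) tend to zero. ∎

### Proof of Theorem 2.3

i. In (6), take

$$T=\min\big\{n^{\frac1{2s+1}},\,(n/\sigma^{2\beta})^{\frac1{2s+2\beta+1}}\big\}\ge1,\qquad\varepsilon=\tfrac d2(1+\sigma T)^{-\beta}.$$

Then $\lambda(T,\varepsilon)=0$ and $\log^4(e/\varepsilon)\lesssim T$. The third term of (6) is $\lesssim T\{1+(\sigma T)^{2\beta}\}/n\lesssim T^{-2s}$. Split the integral in (10) over the sets $2^{i-1}<\sigma|t|\le2^i$, $i\ge0$. By (9),

$$\Delta\lesssim\frac{\sigma^2+\sigma^{2s}}m+\sigma^{2s}\sum_{i\ge0}4^{-is}\min\{1,4^{i\beta}/m\}\lesssim\frac{\sigma^2}m+\sigma^{2s}\rho_m .$$

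ii. Put $y=\min\{m,n\sigma^{2s+1}\}$. If $y\le e$, use (11). Otherwise take

$$T=\sigma^{-1}\Big(\frac\gamma8\log y\Big)^{1/\beta},\qquad\varepsilon=\tfrac d2\,y^{-1/8}.$$

On $[-T,T]$ we have $|\varphi_U|\ge2\varepsilon$, so $\lambda(T,\varepsilon)=0$. The third term of (6) is $\lesssim y^{1/2}/(n\sigma)\le\sigma^{2s}y^{-1/2}$. By (9) and (10),

$$\Delta\lesssim\frac{\sigma^2}m+\frac{\sigma^{2s}y^{1/4}}m+T^{-2s}.$$

Since $m\ge y$, the third term of (6) and the last two terms above are all $\lesssim\sigma^{2s}(\log y)^{-2s/\beta}$. The claim follows from (6) and (9). ∎
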